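# Block Disentanglement from Time-Labeled Frames: Tight Limits under Reversible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional causal representation learning (CRL) can recover an ancestrally closed block of $m$ latent variables when the score differences between environments have rank $m$. Video appears to supply this rank cheaply, since every time segment can serve as another environment. This paper determines what the segments are worth. We consider $K$ environments, each cut into $J$ segments, with the laws of the time-labeled frames known to total variation $e^{-L}$. The latent variables are standard Gaussian in the observational environment, and at least one lies outside the block.

First, consider any system with reversible dynamics that starts within bounded $\chi^2$ divergence of equilibrium. We prove that the fraction of the block's variance whose recovery can be guaranteed is $O(KL\min\{J,L^2\}/m)$. Second, we construct reversible diffusions that attain this bound. Recovery therefore requires $L$ of order $m/K$ when videos are cut in half, and of order $(m/K)^{1/3}$ even with exact time stamps. In contrast, one irreversible environment can suffice with $L=O(\log m)$. The bounds concern individual frames and do not cover methods that model transitions.

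## 1 Introduction

A camera records the state of a machine only through an unknown nonlinear map. Interventional CRL tries to undo this map without state labels, by comparing image distributions across environments. Each environment is a separate physical experiment, so it is desirable to use few of them.

Acartürk et al. (2026) show that an ancestrally closed block of $m$ intervened variables is identifiable under *collective rank diversity*: the score differences must span $m$ dimensions almost everywhere. This takes at least $m$ contrasts between distributions. In their robot videos, they use one environment per joint and contrast the two halves of each episode. They avoid finer contrasts because nearby frames are hard to distinguish from finite data, and they leave a theory for video open.

**Gap between rank and precision.** Counting ranks suggests a large improvement. Suppose that $m$ joints have identity covariance and approach a goal $g$ at distinct rates $\lambda_j>0$. The score difference between times $t$ and $0$ is the vector with entries $(1-e^{-\lambda_jt})g_j$. If no $g_j$ vanishes, these vectors span $\mathbb R^m$. A single environment then satisfies rank diversity, with its time slices in the role of interventions.

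We determine how much of this improvement survives when the distributions are known only to accuracy $\varepsilon=e^{-L}$.

- **Lower bound:** Under reversible dynamics with a bounded initial divergence, the time labels of one environment reveal only $O(L^3)$ bits of the state. The rest of the block can be replaced by nuisance without visibly changing the data. This holds for every such system, whether or not it satisfies rank diversity.
- **Matching construction:** There are reversible diffusions whose time labels reveal $\Omega(L^3)$ variables per environment.

The table gives the value of $L$ at which the best system in each class guarantees recovery of half the block's variance. It assumes that $m/K$ is large and, in the reversible rows, that the initial divergence is bounded.

| Dynamics | Time labels | Required $L=\log(1/\varepsilon)$ |
|---|---|---|
| Arbitrary | Two halves | $\Theta(m/K)$ |
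| Reversible linear controller, at least $m$ nuisance variables | Exact | $\Theta((m/K)^{1/2})$ |
| Any reversible Markov process | Exact | $\Theta((m/K)^{1/3})$ |
| Irreversible linear controller, $K=1$, $m$ even | Exact | $O(\log m)$ |

## 2 Preliminaries

Throughout, $c,C>0$ denote absolute constants that may change between lines, and $\gamma_n$ is the standard Gaussian law on $\mathbb R^n$. We write $\|\cdot\|_1$ for the norm of $L^1[0,1]$ and set $\varepsilon=e^{-L}$ with $L\ge1$.

**Latent video model.** A frame is $X=f(Z)$, where $f$ is a smooth diffeomorphism from $\mathbb R^n$ onto its image. The *active block* is $\mathcal I=[m]$ with $m<n$, and the other coordinates are *nuisance*. In the observational environment, $Z\sim\gamma_n$. This fixes the coordinates in which error is measured. For independent joints it amounts to reparametrizing each joint separately.

An episode lasts for $t\in[0,1]$. In environment $k\in[K]$, the state at time $t$ has law
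$$\ell_k(z_{\mathcal I},t)\,\gamma_n(dz).$$
The density ratio depends only on the active block, as ancestral closure requires. We call $(\ell_1,\dots,\ell_K)$ a *system*.

**Definition 1 (Reversible system).** A system is *$\Delta$-reversible* if the following holds in each environment $k$. The active block evolves by a strongly continuous Markov semigroup that is symmetric with respect to a probability law $\pi_k\ll\gamma_m$. Its initial law is $u_k\pi_k$, with $\int u_k^2\,d\pi_k\le e^\Delta$.

Examples include overdamped Langevin motion in a confining potential, convex or not, and reversible jump processes. No bound on the relaxation rates is imposed.

**Time labels.** Cut $[0,1]$ into $J$ intervals. A *labeled frame* is the frame at a uniformly random time, together with the interval containing that time. The value $J=\infty$ stands for exact time stamps, and $J=1$ gives ordinary interventional data.

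Let $\Pi$ average a function of time over each interval, with $\Pi$ the identity when $J=\infty$. The *time profile* of a state is
$$\rho_k(z_{\mathcal I})=\Pi\,\ell_k(z_{\mathcal I},\cdot)\in L^1[0,1],\qquad \mathbb E_{\gamma_m}\|\rho_k\|_1=1 .$$
We encode a label as a fresh uniform time in its interval. With $P_0$ the observational law of $X$, the law $P_k$ of a labeled frame then has density $\rho_k$ with respect to $dt\otimes P_0$.

**Block disentanglement at finite precision.** Acartürk et al. ask for an invertible encoder whose score differences vanish outside $m$ designated coordinates. For smooth positive densities, this says that the density ratios depend on those coordinates alone. We ask that this hold after a small perturbation of the data.

For a standard Gaussian vector $Y$, write $R^2(Y\mid V)=\mathbb E\,|\mathbb E[Y\mid V]|^2/\dim Y$. Expectations are under the observational law unless stated otherwise.

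**Definition 2 (Fits and guaranteed predictability).** Let $\hat Z=h(X)$, where $h$ is a diffeomorphism from the image of $f$ onto $\mathbb R^n$. We call $\hat Z$ an *$\varepsilon$-fit* if there are laws $P'_0,\dots,P'_K$ such that:

1. $\mathrm{TV}(P_k,P_k')\le\varepsilon$ for $0\le k\le K$;
2. for $k\ge1$, $P'_k$ has a density with respect to $dt\otimes P_0'$ that depends on the frame only through $\hat Z_{\mathcal I}$.

The *guaranteed predictability* $R_*^2(\varepsilon)$ is the infimum of $R^2(Z_{\mathcal I}\mid\hat Z_{\mathcal I})$ over all $\varepsilon$-fits.

This is the worst case of the active predictability of Acartürk et al., with an unrestricted regressor. It does not penalize invertible transformations of the estimated block.

## 3 Lower Bound: Time Labels Reveal Little State

Our first result gives every system a nearly indistinguishable twin. The twin has the same latent dynamics and interventions, and differs only in its mixing map. In particular, it satisfies rank diversity whenever the original does.

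**Theorem 1 (Limit of time labels; proof in Appendix B.1).** *Take any system with $J<\infty$ and set $B=CKLJ$. Alternatively, take any $\Delta$-reversible system with $J\le\infty$ and set*
$$B=CKL^{5/2}(L+\Delta)^{1/2}.$$
*In either case there is a smooth $\gamma_n$-preserving diffeomorphism $\tau$ such that $\hat Z=\tau(Z)$ has the following properties.*

1. *The mixing maps $f$ and $f\circ\tau^{-1}$ give the same observational law, and their labeled-frame laws are within total variation $\varepsilon$ in every environment. Thus $\hat Z$ is an $\varepsilon$-fit.*
2. *$R^2(Z_{\mathcal I}\mid\hat Z_{\mathcal I})\le B/m$. Hence $R_*^2(\varepsilon)\le B/m$.*
3. *If $n=2m$, then $\mathbb E|\hat Z_{\mathcal I}-Z_{\mathcal I^c}|^2\le B$ and $\mathbb E|\hat Z_{\mathcal I^c}-Z_{\mathcal I}|^2\le B$.*

When $B\ll m$, the last property says that the active and nuisance blocks have nearly traded places.

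For $\Delta\le L$ we have $B=O(KL^3)$, and each factor of $L$ has a separate source. Only $O(L)$ time scales carry noticeable probability. Reversibility makes the profile analytic in time, so $O(L)$ coefficients describe each scale. Each coefficient matters only to $O(L)$ bits.

The exchange of blocks yields a sample bound for arbitrary learners. Define the *contrast* of a measurable representation $a(X)$ as
$$R^2(Z_{\mathcal I}\mid a(X))-R^2(Z_{\mathcal I^c}\mid a(X)).$$
Exact block disentanglement has contrast $1$, while keeping the entire frame has contrast $0$.

**Corollary 1 (Sample lower bound).** *Let $n=2m$. A learner knows the system and receives unlimited observational data, together with $N\ge1$ independent labeled frames in total. Suppose that its output has expected contrast at least $1/2$ for every mixing map. Then $\log(4N)\ge cm/(KJ)$. If the system is $\Delta$-reversible, then also*
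$$\log(4N)\ge c\min\Big\{\Big(\frac mK\Big)^{1/3},\ \Big(\frac{m^2}{K^2\Delta}\Big)^{1/5}\Big\}.$$
*A suitable pair of mixing maps, both known to the learner, already forces these bounds.*

The bound is not confined to weak interventions. Suppose that each environment shifts $m/K$ Gaussian joints by one standard deviation each, so that $\Delta=m/K$. Then $\exp(\Omega((m/K)^{1/5}))$ frames are still required.

**Comparison to existing results.** The sufficient conditions of Li et al. (2023) and Acartürk et al. (2026) count linearly independent contrasts. Rathod et al. (2026) use a similar count to show that temporal variation can replace missing environments in causal discovery, and their finite-sample analysis concerns heavy tails. Theorem 1 gives an obstruction that such counts do not detect, because it holds even at full rank. Its linear special case is related to the ill-conditioning of controllability Gramians (Appendix A). The exponent of the linear case does not extend to nonlinear systems, as the next section shows.

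## 4 Constructions: Attaining the Bound

### 4.1 Reversible Diffusions

We divide the variables of each environment into groups. Each group has its own relaxation rate and encodes its variables as the digits of one amplitude.

**Theorem 2 (Matching construction; proof in Appendix B.2).** *For each $\delta\in(0,1)$ there are $c_\delta,L_\delta>0$ with the following property. For all $n>m$, $K\ge1$, $1\le J\le\infty$ and $L\ge L_\delta$, there are a $1$-reversible system and a segmentation into at most $J$ intervals such that*
$$R_*^2(\varepsilon)\ge(1-\delta)\min\Big\{1,\ \frac{c_\delta KL\min\{J,L^2\}}m\Big\}.$$
*The bound also holds for any finer labels, and for $J\le2$ a single interval suffices. All densities are smooth and positive, and each active variable follows its own one-dimensional diffusion.*

Together, Theorems 1 and 2 show that for $L$ above an absolute constant,
$$\sup R_*^2(e^{-L})\ \asymp\ \min\Big\{1,\frac{KL\min\{J,L^2\}}m\Big\}.$$
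The supremum is over $1$-reversible systems and segmentations into $J$ intervals. So, up to constants, $J$ segments are worth $J$ environments until $J$ reaches order $L^2$, and further cutting gains nothing.

**Corollary 2 (Sample upper bound).** *Let $n=2m$. For all $K$ and $J$, there are a $1$-reversible system and a segmentation into at most $J$ intervals with the following property. Suppose that the system is known and that $f$ lies in a known finite family $\mathcal F$ of mixing maps with a common image. Then expected contrast $1/2$ is achievable from*
$$\exp\!\big(C\max\{1,\ m/(KJ),\ (m/K)^{1/3}\}\big)\,\log(2K|\mathcal F|)$$
*independent frames per environment, including the observational one.*

### 4.2 Linear Controllers

A noisy proportional controller with gain $G_k$ and goal $g_k$ is
$$dZ_{\mathcal I}=-G_k(Z_{\mathcal I}-g_k)\,dt+(G_k+G_k^\top)^{1/2}dW_t,\qquad Z_{\mathcal I}(0)\sim\gamma_m,$$
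where $G_k+G_k^\top\succ0$ and $W_t$ is a Brownian motion. Its law at time $t$ is $\mathcal N(\mu_k(t),I)$, with $\mu_k(t)=(I-e^{-tG_k})g_k$. For symmetric gains the system is $\Delta$-reversible with $\Delta=\max_k|g_k|^2$.

**Theorem 3 (Linear controllers; proof in Appendix B.3).** *Let $\delta\in(0,1)$.*

1. *For symmetric gains, $n\ge2m$ and any $J$,*
$$R_*^2(\varepsilon)\le CKL\big(L+\log(1+\Delta)\big)/m.$$
*An orthogonal map $\tau$ witnesses this bound.*
2. *For $J=\infty$ and $L\ge L_\delta$, some diagonal gains and goals with $|g_k|\le1$ give $R_*^2(\varepsilon)\ge(1-\delta)\min\{1,cKL^2/m\}$.*
3. *For $J=\infty$, $K=1$ and even $m$, some nonsymmetric gain and goal with $|g_1|\le1$ give $R_*^2(c_\delta m^{-3})\ge1-\delta$.*

Part 1 shows that the obstruction does not depend on irregular mixing maps. Part 3 shows that reversibility cannot be removed from Theorem 1.

## 5 Concluding Remarks

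Time labels can reduce the number of environments needed for exact block identifiability from $m$ to one. At finite precision, and for reversible systems with bounded initial divergence, one environment supports at most order $\log^3(1/\varepsilon)$ variables, and this order is attained. The results suggest two ways to obtain more from a video. One is to drive the system with oscillating dynamics, as in Theorem 3. The other is to use relations between consecutive frames, which segment classification discards.

## A Related Work and Limitations

**Identifiable representation learning.** Treating time segments as environments goes back to Hyvärinen and Morioka (2016). Measure-preserving maps are a classical source of nonidentifiability (Hyvärinen and Pajunen, 1999). Lee et al. (2026) obtain finite-sample guarantees from logarithmically many environments, under linear mixing and linear mechanisms. Li et al. (2026) study approximate subspace recovery when the assumed structure is misspecified. Wang et al. (2026) identify latent diffusions from changes in their local noise covariance, which is information about transitions.

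**Approximation theory and control.** Rapid eigenvalue decay for Gramians of symmetric linear systems is well known (Penzl, 2000; Olshevsky, 2016; Beckermann and Townsend, 2017). The first part of Theorem 3 expresses this phenomenon in CRL. Gao et al. (2010) show that Laplace transforms of probability measures have metric entropy of order $\log^3(1/\varepsilon)$, which is the closest antecedent of our cubic count. Our profiles need not be completely monotone, and the count must also be converted into a smooth twin model and matched by a diffusion. The geometrically spaced rates in Lemma 4 follow Newman (1964). Other borrowed tools are credited where they are used.

**Limitations.**

- The lower bounds concern the laws of individual labeled frames. They do not restrict learners that exploit a model of dependence between frames.
- Theorem 1 needs a nuisance variable, and only its first bound covers deterministic controllers.
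- The constants are not optimized. We make no numerical claim about the six-joint experiment of Acartürk et al., in which all latent variables are active.
- We do not show that the dependence on $\Delta$ is tight for $\Delta\gg L$.
- The system in Theorem 2 is designed for a given $L$, and its rates can spread over a factor $e^{\Theta(L)}$. It proves optimality and is not meant to describe a typical robot.

## B Proofs

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$ for random vectors, and $H$ for Shannon entropy.

### B.1 Proofs of Theorem 1 and Corollary 1

We first find a statistic of small entropy that nearly determines all time profiles. We then build a diffeomorphism that keeps this statistic and resamples the rest of the block. Put $\eta=\varepsilon/4$.

**Lemma 1 (Profiles are nearly low-dimensional).** *For a $\Delta$-reversible system and each $k$, there are a subspace $V\subset L^1[0,1]$ with $\dim V\le CL^{3/2}(L+\Delta)^{1/2}$ and a measurable $v:\mathbb R^m\to V$ with $\mathbb E\|\rho_k-v\|_1\le\eta$.*

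*Proof.* We use the following theorem of Liskevich and Perelmuter (1995); see also Haase (2015, Section 6). For $1<p<\infty$, a symmetric Markov semigroup $T_t$ extends to an analytic family of contractions of $L^p(\pi)$ on the sector $|\arg\zeta|<\arccos|1-2/p|$.

Drop the index $k$. By symmetry, $\ell(\cdot,t)=(T_tu)\,d\pi/d\gamma_m$. Let $s=L/(L+\Delta)$ and $p=1+s$. Jensen's inequality under $u\pi$ gives
$$\int u^{1+s}d\pi\le\Big(\int u^2d\pi\Big)^s\le e^L,$$
so $\|u\|_{L^p(\pi)}\le e^L$.

The sine of the sector's half-angle is $2\sqrt s/(1+s)\ge\sqrt s$. Hence the sector contains the open disc of radius $a\sqrt s$ around any $a>0$. By Cauchy's estimate, the $j$th Taylor coefficient of $t\mapsto T_tu$ at $a$ has norm at most $e^L(a\sqrt s)^{-j}$ in $L^p(\pi)$, and therefore in $L^1(\pi)$. On $[a,a(1+\sqrt s/2)]$, the $j$th term thus has norm at most $e^L2^{-j}$. Keeping $O(L)$ terms leaves an error of at most $\eta/2$.

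Partition $[\eta/2,1]$ into $O(L/\sqrt s)$ such intervals. On $[0,\eta/2]$ use the approximation $0$, which costs $\eta/2$ because $\|T_tu\|_{L^1(\pi)}=1$. Multiply by $d\pi/d\gamma_m$ and apply Fubini's theorem. This approximates $\ell(z_{\mathcal I},\cdot)$, with mean error at most $\eta$, in a fixed space of piecewise polynomials of dimension $O(L^2/\sqrt s)$. Finally apply the linear contraction $\Pi$. ∎

For $J<\infty$ and an arbitrary system, the same conclusion holds with $\dim V=J$ and $v=\rho_k$. Let $r\ge1$ be the applicable dimension bound. It remains to prove Theorem 1 with $B=CKrL$.

Identify $(\mathbb R^n,\gamma_n)$ with the uniform cube $(0,1)^n$ by applying $\Phi$ to each coordinate. Divide the cube into $M^n$ equal *cells*, where $M$ is a power of two. Write $\xi(z)=(\xi_{\mathcal I},\xi_{\mathcal I^c})$ for the cell of $z$, and $o(z)$ for the offset of $z_{\mathcal I}$ within $\xi_{\mathcal I}$.

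**Lemma 2 (A summary of small entropy).** *For all large $M$, there are functions $s_k$ of $\xi_{\mathcal I}$ such that $\mathbb E\|\rho_k-s_k\|_1\le3\eta$ for each $k$, and $S=(s_1,\dots,s_K)$ satisfies $H(S)\le CKrL$.*

*Proof.* Replace $v$ by its conditional expectation given $\xi_{\mathcal I}$. By martingale convergence, this costs at most $\eta$ for large $M$. Round the result to a maximal $\eta$-separated subset of $V$, at a further cost of $\eta$. Call the outcome $s_k$.

By volume comparison, at most $(1+2j/\eta)^r$ points of this subset have norm at most $j$. The positive integer $\kappa=\lfloor\|s_k\|_1\rfloor+1$ has mean at most $3$. Comparison with the law $(2^{-j})_{j\ge1}$ gives $H(\kappa)\le3\log2$. By Jensen's inequality,
$$H(s_k)\le H(\kappa)+r\,\mathbb E\log(1+2\kappa/\eta)\le3\log2+r\log(1+6/\eta)\le CrL .$$
Sum over $k$. ∎

**Lemma 3 (Smooth realization of a coupling).** *Let $(\xi,\xi')$ be any pair of random cells with uniform marginals, and let $O$ be an independent uniform offset. For every $\beta>0$, there is a smooth volume-preserving diffeomorphism $\tau$ of the cube such that, for uniform $Z$, the law of*
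$$\big(\xi(Z),\ \xi(\tau Z),\ o(Z),\ o(\tau Z)\big)$$
*is within total variation $\beta$ of the law of $(\xi,\xi',O,O)$.*

*Proof.* By Birkhoff's theorem on doubly stochastic matrices, there are permutations $\sigma_1,\dots,\sigma_Q$ of the cells such that $(\xi,\sigma_i\xi)$, for independent uniform $i$, is within $\beta/2$ of $(\xi,\xi')$ in law.

Cut every cell into $Q$ equal slabs along coordinate $n$. Let $\tau_0$ translate slab $i$ of each cell $\xi$ to slab $i$ of $\sigma_i\xi$. Since $n\notin\mathcal I$, the cell, the slab index and $o(Z)$ are independent. So $\tau_0$ has the required law up to $\beta/2$.

It remains to find a smooth volume-preserving diffeomorphism that equals $\tau_0$ outside a set of volume $\beta/2$. This is a standard construction (cf. Brenier and Gangbo, 2003), which we recall.

The map $\tau_0$ permutes the boxes of a regular grid, so it is a finite product of exchanges of adjacent boxes. Each exchange is a product of three half-turns in a coordinate plane containing the direction of adjacency: one of the union of the two boxes, and one of each box. Exceptional volumes add under composition of volume-preserving maps. It therefore suffices to approximate one half-turn, which after scaling is $(x,y,w)\mapsto(-x,-y,w)$ on $(-1,1)^2\times(-1,1)^{n-2}$.

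Let $E=x^{2j}+y^{2j}$. Its Hamiltonian flow traverses each curve $\{E=e\}$, $e>0$, with a period $T(e)$ that is smooth in $e$. By central symmetry, half a period sends $(x,y)$ to $(-x,-y)$. Flow each point for time $\chi(E,w)T(E)/2$, where $\chi$ is a smooth cutoff compactly supported in $(0,1)\times(-1,1)^{n-2}$.

This map is a shear in the coordinates given by $E$, flow time and $w$, so it is a volume-preserving diffeomorphism. It is the identity near the boundary of the box, and it equals the half-turn where $\chi=1$. Taking $j$ large and enlarging $\{\chi=1\}$ makes the remaining volume arbitrarily small. ∎

**Proof of Theorem 1.** Let $\bar z(\cdot)$ denote the Gaussian mean of an $m$-dimensional cell. Choose $M$ so large that Lemma 2 applies and $\|Z_{\mathcal I}-\bar z(\xi_{\mathcal I})\|_2\le1$. Write $H=H(S)$.

We use a pair of uniform cells such that
$$S(\xi_{\mathcal I})=S(\xi'_{\mathcal I}),\qquad \xi_{\mathcal I}\text{ and }\xi'_{\mathcal I}\text{ are independent given }S. \tag{1}$$
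To obtain one, draw $S$ and then draw two independent uniform cells with that value of $S$. For $n=2m$ we make a different choice below. Let $\tau$ come from Lemma 3, with $\beta$ chosen last and sufficiently small.

*Property 1.* Since $\tau$ preserves $\gamma_n$, the observational laws agree. Under $f\circ\tau^{-1}$, the labeled-frame density with respect to $dt\otimes P_0$ is $\rho_k(\hat Z_{\mathcal I})$. By (1), we have $s_k(Z_{\mathcal I})=s_k(\hat Z_{\mathcal I})$ except with probability $\beta$. Hence twice the total variation distance is
$$\mathbb E\|\rho_k(Z_{\mathcal I})-\rho_k(\hat Z_{\mathcal I})\|_1\le6\eta+2\beta\max\|s_k\|_1\le2\varepsilon .$$
The maximum is finite because there are finitely many cells.

*Property 2.* For $\mu=\mathbb E[Z_{\mathcal I}\mid S=s]$, Jensen's inequality gives
$$e^{|\mu|^2}\le\mathbb E[e^{\langle\mu,Z_{\mathcal I}\rangle}\mid S=s]\le e^{|\mu|^2/2}/\mathbb P(S=s).$$
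Therefore $\|\mathbb E[Z_{\mathcal I}\mid S]\|_2^2\le2H$.

Let $Y$ and $Y'$ be the points of $\mathbb R^m$ with cells $\xi_{\mathcal I}$ and $\xi'_{\mathcal I}$ and common offset $O$. Both have law $\gamma_m$. By (1), $\mathbb E[\bar z(\xi_{\mathcal I})\mid Y']=\mathbb E[Y\mid S]$. It follows that $\|\mathbb E[Y\mid Y']\|_2\le\sqrt{2H}+1$.

The law of $(Z_{\mathcal I},\hat Z_{\mathcal I})$ is within $\beta$ of that of $(Y,Y')$. Let $\theta_i$ be the regression function of $Z_i$ on $\hat Z_{\mathcal I}$. Its fourth moment under $\gamma_m$ is at most $3$, so $\mathbb E(Y_i-\theta_i(Y'))^4\le48$. A maximal coupling and the Cauchy–Schwarz inequality give
$$\mathbb E(Z_i-\theta_i(\hat Z_{\mathcal I}))^2\ge\mathbb E(Y_i-\theta_i(Y'))^2-\sqrt{48\beta}.$$
Summing over $i$,
$$mR^2(Z_{\mathcal I}\mid\hat Z_{\mathcal I})\le(\sqrt{2H}+1)^2+m\sqrt{48\beta}\le CKrL.$$

*Property 3.* Talagrand (1996) proved that any law $\nu$ on $\mathbb R^m$ can be coupled with $\gamma_m$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\gamma_m)$. For $\nu=\gamma_m(\cdot\mid S=s)$, this divergence is $\log(1/\mathbb P(S=s))$.

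Given $S=s$, draw two independent pairs $(Y_1,W_1)$ and $(Y_2,W_2)$ from such a coupling, with $Y_i\sim\nu$ and $W_i\sim\gamma_m$. Then $\|Y_i-W_i\|_2\le\sqrt{2H}$. Let $\xi$ be the cell of $(Y_1,W_2)$ and $\xi'$ the cell of $(Y_2,W_1)$. Both cells are uniform and (1) holds, so Properties 1 and 2 remain valid.

Replacing points by their cell means gives $\|\bar z(\xi_{\mathcal I})-\bar z(\xi'_{\mathcal I^c})\|_2\le\sqrt{2H}+2$. The cell means take finitely many values, so passing to the cells of $Z$ and $\hat Z$ adds at most $1$ for small $\beta$. Returning from cell means to points adds at most $2$. Thus $\|Z_{\mathcal I}-\hat Z_{\mathcal I^c}\|_2\le\sqrt{2H}+5$. The other inequality follows in the same way from $(Y_2,W_2)$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\varepsilon=1/(4N)$. Conditional expectation is an $L^2$ contraction, so Property 3 gives, for every $a$,
$$|R^2(Z_{\mathcal I}\mid a)-R^2(\hat Z_{\mathcal I^c}\mid a)|\le2\sqrt{B/m}.$$
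The same holds with $\mathcal I$ and $\mathcal I^c$ exchanged. Hence the contrasts of $a$ in the two models sum to at most $4\sqrt{B/m}$.

The two sample laws are within total variation $N\varepsilon=1/4$, and contrasts lie in $[-1,1]$. The learner's two expected contrasts therefore sum to at most $4\sqrt{B/m}+1/2$. Success in both models forces $B\ge m/64$. Substituting the two values of $B$ and solving for $L=\log(4N)$ proves the claim. ∎

### B.2 Proofs of Theorem 2 and Corollary 2

**Lemma 4 (Distinguishable relaxation rates).** *For every $r\ge1$, there are rates $0=\lambda_0<\lambda_1<\dots<\lambda_r$ such that, for all real coefficients,*
$$\max_j|b_j|\le e^{16\sqrt r}\,\Big\|\sum_{j=0}^rb_je^{-\lambda_jt}\Big\|_1. \tag{2}$$
*There is also a segmentation into at most $r+1$ intervals, or one interval if $r=1$, such that for it and for any finer labels,*
$$\max_j|b_j|\le e^{20\sqrt r}\,\Big\|\Pi\sum_{j=1}^rb_je^{-\lambda_jt}\Big\|_1. \tag{3}$$

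*Proof.* Put $\nu_j=8\sqrt r\,e^{j/\sqrt r}$ and $\lambda_j=\nu_j-\nu_0$. The Gram matrix of the functions $e^{-\nu_jt}$ in $L^2(0,\infty)$ has entries $1/(\nu_i+\nu_j)$. By Cauchy's determinant formula, the squared distance from the $j$th function to the span of the others is
$$\frac1{2\nu_j}\prod_{i\ne j}\Big(\frac{\nu_i-\nu_j}{\nu_i+\nu_j}\Big)^2=\frac1{2\nu_j}\prod_{i\ne j}\tanh^2\frac{|i-j|}{2\sqrt r}\ge\frac{e^{-\pi^2\sqrt r}}{2\nu_j}\ge\frac{e^{-11\sqrt r}}{2\nu_0}.$$
The first inequality compares a sum with $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$.

Let $F=\sum_{j=0}^r b_je^{-\lambda_jt}$ with $\max|b_j|=1$. Since $|F|\le r+1$, splitting the integral at $t=1$ gives
$$\frac{e^{-11\sqrt r}}{2\nu_0}\le\int_0^\infty e^{-2\nu_0t}F^2dt\le(r+1)\|F\|_1+\frac{(r+1)^2e^{-16\sqrt r}}{2\nu_0}.$$
Both $2(r+1)^2$ and $4\nu_0(r+1)$ are at most $e^{5\sqrt r}$. Hence $\|F\|_1\ge e^{-16\sqrt r}$, which is (2).

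For (3), let $F_j(t)=(1-e^{-\lambda_jt})/\lambda_j$ for $1\le j\le r$. These functions are linearly independent. Cut $[0,1]$ at points $t_1,\dots,t_r$ that maximize $|\det(F_j(t_i))|$. For $r=1$, this point is $t_1=1$.

By Cramer's rule and maximality, $F=\sum b_jF_j$ satisfies $\sup|F|\le\sum_i|F(t_i)|$. Moreover $F(t_i)=\int_0^{t_i}\Pi F'$, so $\sup|F|\le r\|\Pi F'\|_1$. Applying (2) to $F$ gives $|b_j|\le r\lambda_re^{16\sqrt r}\|\Pi F'\|_1$. Finally, $r\lambda_r\le8r^{3/2}e^{\sqrt r}\le e^{4\sqrt r}$. ∎

Given an $\varepsilon$-fit $\hat Z$, let $Z^*$ be a conditionally independent copy of $Z$ given $\hat Z_{\mathcal I}$.

**Lemma 5 (Every fit determines the profiles).** *For each $k$,*
$$\mathbb P\big(\|\rho_k(Z_{\mathcal I})-\rho_k(Z^*_{\mathcal I})\|_1>\varepsilon^{1/3}\big)\le20\varepsilon^{1/3}.$$

*Proof.* Write $\rho=\rho_k$, and let $\rho'$ be the density in Definition 2. Let $p,p'$ be densities of $P_0,P_0'$ with respect to a common measure. Pointwise,
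$$\|\rho-\rho'\|_1\,p'\le\|\rho p-\rho'p'\|_1+\|\rho\|_1\,|p-p'|.$$
The integral of the right side over $\mathcal E=\{\|\rho\|_1\le\varepsilon^{-1/3}\}$ is at most $2\varepsilon+2\varepsilon^{2/3}\le4\varepsilon^{2/3}$. Use Markov's inequality under $P_0'$, then $\mathrm{TV}(P_0,P_0')\le\varepsilon$ and $P_0(\mathcal E^c)\le\varepsilon^{1/3}$. This yields
$$P_0\big(\|\rho-\rho'\|_1>\varepsilon^{1/3}/2\big)\le10\varepsilon^{1/3}. \tag{4}$$
The two copies share the value of $\rho'$, so the triangle inequality finishes the proof. ∎

Set $\alpha=\delta^2/16$. Call coordinate $i$ *recovered* if $\mathbb P(|Z_i-Z_i^*|>\alpha)\le\alpha$. For such a coordinate,
$$\mathbb E\operatorname{Var}(Z_i\mid\hat Z_{\mathcal I})=\tfrac12\mathbb E(Z_i-Z_i^*)^2\le\tfrac12\big(\alpha^2+\sqrt{48\alpha}\big)\le\delta .$$
Thus, if every $\varepsilon$-fit recovers $m'$ active coordinates, then
$$R_*^2(\varepsilon)\ge(1-\delta)m'/m. \tag{5}$$

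**Proof of Theorem 2.**

*Step 1: digits.* Choose $A$ with $\gamma_1(|y|>A)=\alpha/4$. Partition $\mathbb R$ into these two tails and $O(A/\alpha)$ intervals of length at most $\alpha$. Number the $D$ pieces from left to right, and let $d(y)\in\{0,\dots,D-1\}$ be the number of the piece containing $y$. Set
$$b=\Big\lfloor\frac{L}{10\log D}\Big\rfloor,\qquad r=\min\Big\{\max(J-1,1),\ \big\lfloor(L/200)^2\big\rfloor\Big\}.$$
Both are positive for $L\ge L_\delta$.

Mollify $d$ on a sufficiently small scale and add $\kappa\Phi$, where $\kappa=D^{-b}/8$. This gives a smooth $q:\mathbb R\to[0,D]$ with $q'\ge\kappa\varphi$, such that $|q-d|\le\kappa$ outside a set of Gaussian measure $\alpha/(8b)$. Call the points outside that set *clean*. Put $\bar q=q-\int q\,d\gamma_1$.

*Step 2: dynamics.* Adapting a construction of Bibby et al. (2005), define
$$a(y)=\frac{\int_y^\infty\bar q\,\varphi}{\varphi(y)q'(y)},\qquad\mathcal Lw=\frac{(a\varphi w')'}{\varphi}.$$
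Since $\bar q$ is strictly increasing and has mean zero, $a$ is smooth and positive. Direct differentiation gives $\mathcal L\bar q=-\bar q$.

The scale density of the diffusion generated by $\mathcal L$ satisfies
$$\frac1{a\varphi}\ge\frac{\kappa\varphi}{D\min(\Phi,1-\Phi)},$$
which is not integrable at either end of $\mathbb R$. The diffusion is therefore recurrent and does not explode. It is reversible for its speed measure $\gamma_1$. As $\bar q$ is bounded, Itô's formula shows that its semigroup maps $\bar q$ to $e^{-t}\bar q$.

*Step 3: environments.* Assign $m'=\min(m,Krb)$ active coordinates to disjoint groups indexed by $(k,j)\in[K]\times[r]$, each of size at most $b$. In all environments, each coordinate in group $(k,j)$ evolves by $\lambda_j\mathcal L$, with the rates of Lemma 4. Unassigned coordinates evolve by $\mathcal L$, and all driving noises are independent. These dynamics are reversible for $\gamma_m$.

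If group $(k,j)$ consists of $i_1,i_2,\dots$, put
$$\psi_{kj}(z)=\sum_lD^{-l}\bar q(z_{i_l}).$$
This function has mean zero and $|\psi_{kj}|\le2$. Start environment $k$ from the density $u_k=1+\frac1{4r}\sum_j\psi_{kj}$. It lies in $[1/2,3/2]$, so the system is $1$-reversible, and
$$\ell_k(z_{\mathcal I},t)=1+\frac1{4r}\sum_{j=1}^re^{-\lambda_jt}\psi_{kj}(z).$$
Use the segmentation of Lemma 4, which has at most $J$ intervals.

*Step 4: decoding.* Fix a coordinate $i$ in group $(k,j)$. By Lemma 5 and (3), except with probability $20e^{-L/3}$,
$$|\psi_{kj}(Z)-\psi_{kj}(Z^*)|\le4re^{20\sqrt r-L/3}\le D^{-b}/2. \tag{6}$$
The last inequality holds for large $L$ because $e^{20\sqrt r}$ and $D^b$ are each at most $e^{L/10}$.

Except with probability $\alpha/4$, all coordinates of this group are clean in both $Z$ and $Z^*$. In that case $\psi_{kj}(Z)-\psi_{kj}(Z^*)$ is within $2\kappa=D^{-b}/4$ of
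$$\sum_lD^{-l}\big(d(Z_{i_l})-d(Z^*_{i_l})\big).$$
Unless all digits agree, this sum is a nonzero integer multiple of $D^{-b}$. So (6) forces $d(Z_i)=d(Z^*_i)$.

It follows that $|Z_i-Z_i^*|\le\alpha$ unless $Z_i$ lies in a tail, which has probability $\alpha/4$. The total failure probability is at most $\alpha/2+20e^{-L/3}\le\alpha$. All $m'$ assigned coordinates are therefore recovered. Since $rb\ge c_\delta L\min\{J,L^2\}$, inequality (5) proves the theorem. ∎

**Proof of Corollary 2.** Use the preceding construction with a small absolute constant $\alpha$. Take $L=C\max\{1,m/(KJ),(m/K)^{1/3}\}$, so that all $m$ coordinates are assigned.

We apply the minimum-distance method of Yatracos (1985). For each environment and each pair in $\mathcal F$, fix an event that attains the total variation distance between the two laws. Choose $f'\in\mathcal F$ whose probabilities for these events are uniformly closest to the empirical frequencies. By Hoeffding's inequality, $C\varepsilon^{-2}\log(2K|\mathcal F|)$ frames per environment make all frequencies accurate to $\varepsilon/2$ with probability $0.9$. In that case the laws under $f'$ are within $\varepsilon$ of the true ones. Fix such an $f'$ and put $\hat Z=f'^{-1}(X)$.

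Inequality (4) now holds with $\rho'=\rho_k(\hat Z_{\mathcal I})$, and the law of $\hat Z$ is within $\varepsilon$ of $\gamma_n$. Step 4 therefore applies with $\hat Z$ in place of $Z^*$, at an extra failure probability of $\varepsilon$. For each active $i$, the values $Z_i$ and $\hat Z_i$ lie in the same bounded interval with probability at least $1-\alpha$.

Output the digits $a(X)=(d(\hat Z_i))_{i\in\mathcal I}$. Predict $Z_i$ by the point nearest to zero in the closure of the reported piece. The mean squared error is at most $\alpha^2+2A^2\alpha+2\sqrt{3\alpha}$.

For the nuisance, Talagrand's inequality bounds the squared mean of a law by twice its divergence from $\gamma_m$. Together with the independence of the two blocks and Fano's inequality, this gives
$$mR^2(Z_{\mathcal I^c}\mid a)\le2I(Z_{\mathcal I^c};a)\le2H(a\mid Z_{\mathcal I})\le2m\big(h_2(\alpha)+\alpha\log D\big),$$
where $I$ is mutual information and $h_2$ is binary entropy.

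Since $A=O(\sqrt{\log(1/\alpha)})$ and $D=O(A/\alpha)$, the prediction error and $R^2(Z_{\mathcal I^c}\mid a)$ both tend to zero with $\alpha$. Fix $\alpha$ so that the contrast is at least $0.9$. The expected contrast is then at least $0.81-0.1>1/2$. ∎

### B.3 Proof of Theorem 3

*Part 1.* For symmetric $G_k$, we have $|e^{-\zeta G_k}g_k|\le\sqrt\Delta$ whenever $\operatorname{Re}\zeta>0$. Cover $[\varepsilon/2,1]$ by $O(L)$ intervals $[a,3a/2]$. On each of them, the $j$th Taylor term at $a$ has norm at most $\sqrt\Delta\,2^{-j}$. So $O(L+\log(1+\Delta))$ terms give error at most $\varepsilon/2$.

Let $U\subset\mathbb R^m$ be the span of these Taylor coefficients and the goals, over all environments. Then $\dim U\le CKL(L+\log(1+\Delta))$, and $\mu_k(t)$ is within $\varepsilon/2$ of $U$ for $t\ge\varepsilon/2$.

Let $\tau$ be an orthogonal involution that fixes $U$ pointwise and exchanges its orthogonal complement in $\mathbb R^m$ with a nuisance subspace of equal dimension. Then $R^2(Z_{\mathcal I}\mid(\tau Z)_{\mathcal I})=\dim U/m$. For $t\ge\varepsilon/2$, Pinsker's inequality bounds the total variation between the two frame laws by $|\mu_k(t)-\tau\mu_k(t)|/2\le\varepsilon/2$. Earlier times contribute at most $\varepsilon/2$. Thus $\tau Z$ is an $\varepsilon$-fit.

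*A common step for Parts 2 and 3.* Here
$$\ell_k(z_{\mathcal I},t)=\exp\big(\langle\mu_k(t),z_{\mathcal I}\rangle-|\mu_k(t)|^2/2\big).$$
Both constructions below satisfy $|\mu_k(t)|\le1$ and $\mathbb E\sup_t|\langle\mu_k(t),Z_{\mathcal I}\rangle|\le2$. By Markov's inequality, the profiles of $Z$ and $Z^*$ are both bounded below by $e^{-8/\alpha-1}$, except with probability $\alpha/2$.

Apply the mean value theorem to the logarithm and use Lemma 5. Provided that $20\varepsilon^{1/3}\le\alpha/2$, with probability at least $1-\alpha$ we have
$$\|\langle\mu_k(\cdot),Z_{\mathcal I}-Z^*_{\mathcal I}\rangle\|_1\le e^{8/\alpha+1}\varepsilon^{1/3}. \tag{7}$$

*Part 2.* Let $r=\lfloor(L/200)^2\rfloor$. Distribute $\min(m,Kr)$ coordinates among the environments, at most $r$ to each. Environment $k$ gives its own coordinates the distinct gains $\lambda_1,\lambda_2,\dots$ of Lemma 4 and the goal $1/r$. All other coordinates have gain $1$ and goal $0$.

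The nonzero entries of $\mu_k(t)$ are $(1-e^{-\lambda_jt})/r$, so the common step applies. By (2) and (7), each assigned coordinate satisfies
$$|Z_i-Z_i^*|\le re^{16\sqrt r+8/\alpha+1-L/3}\le\alpha$$
with probability at least $1-\alpha$, for $L\ge L_\delta$. Now apply (5).

*Part 3.* Identify $\mathbb R^m$ with $\mathbb C^{m/2}$. Let $G_1$ multiply coordinate $j$ by $1+2\pi\mathrm ij$, and let every complex coordinate of $g_1$ equal $1/m$. Then $G_1+G_1^\top=2I$. Each entry of $\mu_1(t)$ has modulus at most $2/m$, so the common step applies.

Let $w_j$ be the complex coordinates of $Z_{\mathcal I}-Z^*_{\mathcal I}$, and put $\theta(t)=\operatorname{Re}\sum_jw_je^{2\pi\mathrm ijt}$. Then
$$F(t):=m\langle\mu_1(t),Z_{\mathcal I}-Z_{\mathcal I}^*\rangle=\theta(0)-e^{-t}\theta(t).$$
Since $\int_0^1\theta=0$, integrating $e^tF(t)$ gives $(e-1)|\theta(0)|\le e\|F\|_1$. The identity $\theta(t)=e^t(\theta(0)-F(t))$ then gives $\|\theta\|_1\le2e\|F\|_1$.

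The $j$th Fourier coefficient of $\theta$ is $w_j/2$. By (7), with probability at least $1-\alpha$,
$$|w_j|\le4e\|F\|_1\le4e^{8/\alpha+2}\,m\,\varepsilon^{1/3}.$$
This is at most $\alpha$ for $\varepsilon=c_\delta m^{-3}$ with $c_\delta$ small enough. All $m$ coordinates are recovered, and (5) completes the proof. ∎
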